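# Abstract Domains over Unbounded Contexts: A Trichotomy for Selective Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming verifier encloses the state of a recurrent layer in a set of fixed size and updates that set at every token. In a selective layer, a perturbed token also perturbs the transition. We determine for which transitions the enclosure can stay tight. Let the transitions range over a matrix Lie group with finitely many components that contains the scalar gates. The best achievable ratio between the diameters of the enclosure and of the reachable set is then bounded, polynomial or exponential in the context length. It is bounded exactly when every matrix in the Lie algebra is diagonalizable over $\mathbb C$. It is exponential exactly when the Lie algebra contains $\mathfrak{sl}_2(\mathbb R)$. The lower bounds hold for every domain of finite VC dimension, convex or not, and every rule for updating it. For selective complex-diagonal layers, a case left open by Xie and Alanwar (2026), plain disks lose at most a factor 36 at every length, provided that they do not take the best step. For the delta rule, and for an explicit four-unit GRU, every fixed-size domain loses exponentially.

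## 1 Introduction

State-space models read arbitrarily long inputs with a state of constant size. One would like to certify them in the same way, with a set of constant size around the state. Each update of that set adds points that are not reachable. The question is whether these errors must accumulate.

Xie and Alanwar (2026) study this question for particular pairs of domain and transition. Given the coefficient boxes of each step, boxes are exact for nonnegative diagonal layers. For complex-diagonal layers with known eigenvalues, disks lose at most $\pi/2$. Once the eigenvalues depend on the perturbed input, however, composing the smallest enclosing disks has no constant bound. They ask which domain, if any, follows such transitions, and whether a domain of fixed size can follow gated cells.

We consider all domains at once and classify the transitions instead. There are three types (Table 1).

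- **Type I: similarities on blocks.** A product of balls has bounded loss.
- **Type II: such blocks with a triangular coupling.** Every fixed-size domain loses a power of the context length, and some domain loses no more than a power. One scalar gate and one Jordan block already give this type.
- **Type III: everything else.** Every fixed-size domain loses exponentially.

**What is new.**

1. *The classification* (Theorem 3.1), with an upper and a lower bound for each type. Among transition groups, the diagonal layers in use and their block and permuted variants are the only ones that can be enclosed with bounded loss.
2. *Streaming balls for uncertain similarities* (Theorems 3.3 and 3.4). They rest on a reduction of sound enclosure to an online tracking problem.
3. *A lower-bound method that is independent of the shape of the domain* (Lemma 3.5). A domain of finite VC dimension can be forced to contain the result of a move that was never admissible, and such moves can be chained.

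## 2 Setting

**Recurrences.** Let $G\subset GL_n(\mathbb R)$. A *$G$-recurrence* is a sequence of nonempty compact sets $\mathcal C_1,\mathcal C_2,\dots$ of affine maps $\phi(x)=Tx+u$ with $T\in G$. The set $\mathcal C_t$ holds the updates that a perturbation of token $t$ can produce. The reachable sets are
$$R_0=\{0\},\qquad R_t=\mathcal C_tR_{t-1}=\{\phi(x):\phi\in\mathcal C_t,\ x\in R_{t-1}\}.$$
We write $K_t=\operatorname{conv}R_t$. As in Xie and Alanwar (2026), the choices at different positions are independent.

**Domains.** A *domain* $\mathcal D$ is any family of subsets of $\mathbb R^n$. Its *size* $N$ is its VC dimension: the largest number of points on which its members cut out every subset. Every semialgebraic family has finite size (Goldberg and Jerrum, 1995). This covers boxes, ellipsoids, and zonotopes, polytopes and polynomial zonotopes of bounded order, as well as bounded unions and intersections of them.

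**Analysers and loss.** An *analyser* chooses $Z_t\in\mathcal D$ as a function of $\mathcal C_1,\dots,\mathcal C_t$, subject to the soundness condition of abstract interpretation (Cousot and Cousot, 1977):
$$0\in Z_0,\qquad \mathcal C_tZ_{t-1}\subset Z_t .$$
It need not choose the smallest such set, and it may remember the whole past. Its *loss* is
$$\mathcal L(t)=\sup\ \max_{s\le t}\ \frac{\operatorname{diam}Z_s}{\operatorname{diam}R_s},$$
where the supremum is over all $G$-recurrences and $0/0=1$.

An analyser is *streaming* if it keeps a fixed number of reals and updates them from $\mathcal C_t$ alone. Ours do so by semialgebraic operations and optimisation over $\mathcal C_t$.

**Transition groups.** A *transition group* is a Lie subgroup $G\subset GL_n(\mathbb R)$ that has finitely many components and contains the positive scalars. The scalars model a forget gate. Let $\mathfrak g$ be the Lie algebra of $G$. The group has

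- *type I* if every matrix in $\mathfrak g$ is diagonalizable over $\mathbb C$;
- *type III* if $\mathfrak g$ has a subalgebra isomorphic to $\mathfrak{sl}_2(\mathbb R)$;
- *type II* otherwise.

Types I and III exclude each other, because such a subalgebra contains a nonzero nilpotent matrix.

*Table 1. Transitions, their type, and the best loss of a fixed-size domain.*

| transitions | type | best loss |
|---|---|---|
| real or complex diagonal | I | bounded |
| scalar times orthogonal blocks; permutation times diagonal | I | bounded |
| upper triangular; a gate times the flow of a Jordan block | II | polynomial |
| a dense block of size at least 2; the delta rule | III | exponential |

## 3 Theory

### 3.1 The loss is bounded, polynomial or exponential

**Theorem 3.1 (Trichotomy).** *Let $G\subset GL_n(\mathbb R)$ be a transition group. There are $c,C>0$, depending only on $G$, such that the following hold for all $t\ge1$.*

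*(I) In type I, some analyser over products of balls has $\mathcal L(t)\le C$.*

*(II) In type II, every analyser over a domain of size $N$ has*
$$\mathcal L(t)\ge c\,t^{1/(2N+2)},$$
*and some analyser over a semialgebraic domain has $\mathcal L(t)\le Ct^n$.*

*(III) In type III, every analyser over a domain of size $N$ has*
$$\mathcal L(t)\ge c\exp\!\Big(\frac{t}{4(N+1)^3}\Big),$$
*and some analyser over ellipsoids has $\mathcal L(t)\le(2n-1)^t$.*

*The lower bounds use only sets $\mathcal C_t$ with at most two elements. The upper bounds in (II) and (III) are attained by streaming analysers. So is the one in (I) if $G$ is connected.*

Keeping the loss below $L\ge2$ up to length $t$ therefore requires size $\Omega(\log t/\log L)$ in type II, and size $\Omega((t/\log L)^{1/3})$ in type III. The rest of this section states the parts of the theorem. All proofs are in Appendix A.

### 3.2 Balls follow similarities, but not by the best step

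A *similarity* of ratio $a>0$ is a map $x\mapsto aOx+u$ with $O$ orthogonal. In type I the state splits into blocks on which the transitions are similarities (Lemma A.1).

The smallest enclosing ball is a poor abstraction for these maps, because it is not monotone under inclusion. A larger ball is monotone. For a nonempty compact $K\subset\mathbb R^k$ with support function $h_K$, and $\theta$ uniform on the unit sphere, put
$$s(K)=k\,\mathbb E[\theta\,h_K(\theta)],\qquad r(K)=k\,\mathbb E[h_K(\theta)].$$
The point $s(K)$ is the Steiner point. Let $B(K)$ be the ball with centre $s(K)$ and radius $r(K)$. Write $\operatorname{rad}K$ for the circumradius.

**Lemma 3.2 (A monotone ball).** *If $K\subset K'$, then $B(K)\subset B(K')$. For a similarity $\phi$, $B(\phi K)=\phi B(K)$. Moreover $K\subset B(K)$ and $r(K)\le k\min\{\operatorname{rad}K,\ \frac12\operatorname{diam}K\}$.*

Thus $Z_t=B(R_t)$ is a sound analyser with loss at most $k$. Computing it requires the whole past. A streaming analyser can nevertheless compete with it, without knowing where it is.

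**Theorem 3.3 (Streaming balls).** *For recurrences made of similarities of $\mathbb R^k$, there is a streaming analyser over balls that keeps $O(k^3)$ reals and has loss at most a constant $C_k$.*

For a complex mode $h\mapsto\lambda h+u$ with $\lambda\ne0$, the current disk $\mathbb D(c,\rho)$ is all the memory that is needed. Start from $c=\rho=0$. At each step:

1. Choose $(\lambda^*,u^*)\in\mathcal C_t$ maximising $|\lambda|$, and put $c^*=\lambda^*c+u^*$.
2. Choose $(\lambda,u)\in\mathcal C_t$ maximising $|\lambda c+u-c^*|+|\lambda|\rho$.
3. Put $y=\lambda c+u-c^*$ and $\Delta=|y|-(|\lambda^*|-|\lambda|)\rho$.
4. With $\operatorname{sgn}\zeta=\zeta/|\zeta|$ and $\operatorname{sgn}0=0$, set
$$c'=c^*-\frac\Delta2\operatorname{sgn}\Big(y\,\overline{(\lambda/\lambda^*-1)}\Big),\qquad \rho'=|\lambda^*|\rho+\frac32\Delta. \tag{1}$$

**Theorem 3.4 (Disks for selective complex modes).** *Rule (1) is sound. For every recurrence and every $t$,*
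$$\rho_t\le36\min\{\operatorname{rad}R_t,\ \tfrac12\operatorname{diam}R_t\}.$$

No contraction and no bound on the eigenvalue sets is assumed. The rule pays for a larger radius in order to move the centre towards the point at which the two competing updates agree. The counterexample of Xie and Alanwar (2026), with $\lambda\in\{1,e^{i\vartheta}\}$, concerns the best step, which does not make this move.

### 3.3 A fixed-size domain admits a move that was never offered

Let $\mathcal D$ have size $N$, and put $M=N+1$. The next lemma holds for arbitrary maps, affine or not.

**Lemma 3.5 (Phantom move).** *Fix an analyser, a history of length $t$ and a point $\hat x\in Z_t$. For $j=1,\dots,M$, let $\mathcal O_j$ be a set of maps containing a default $\psi_j$ and an option $\phi_j$. For $S\subset\{1,\dots,M\}$, continue the history with $\mathcal C_{t+j}=\mathcal O_j$ if $j\in S$, and $\mathcal C_{t+j}=\{\psi_j\}$ otherwise. Then there are $S$ and $k\notin S$ such that*
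$$\psi_M\circ\dots\circ\psi_{k+1}\circ\phi_k\circ\psi_{k-1}\circ\dots\circ\psi_1(\hat x)\in Z_{t+M}.$$

We call this point the *phantom*. The analyser chooses $k$, so we need options each of which beats every composition of the others in some direction. We must also be able to keep that advantage for the next round. A Jordan block lets the advantages add up, and $\mathfrak{sl}_2$ lets them multiply.

**Proposition 3.6 (A gate and a Jordan block).** *If $\mathfrak g$ contains a matrix that is not diagonalizable over $\mathbb C$, then $\mathcal L(t)\ge c\,t^{1/(2M)}$.*

In this construction only a scalar gate is uncertain, together with its injection, and one known shear is applied at the end. For the standard real Jordan block all transitions are entrywise nonnegative. So the exactness of boxes for nonnegative transitions depends on the matrix entries varying independently.

**Proposition 3.7 (Dense blocks).** *In type III, $\mathcal L(t)\ge c\exp(t/(4M^3))$.*

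The same argument applies to two layers that are not given as groups.

**Corollary 3.8 (Delta rule and GRU).** *The bound of Proposition 3.7 holds, with an absolute constant $c$, for every analyser of each of the following.*

*(a) The delta rule (Yang et al., 2024), $h_t=(I-\beta_tk_tk_t^\top)h_{t-1}+\beta_tv_tk_t$ in dimension $n\ge2$. The unit keys $k_t$ and scalar values $v_t$ are known, and each $\beta_t$ is either known or ranges over $[0,1]$.*

*(b) One fixed GRU (Cho et al., 2014) with four units, over input boxes that each vary in at most one coordinate.*

Slow forgetting is not the cause of (a). Multiplying every transition by $\frac12$ changes nothing in the proof.

### 3.4 Triangular coupling costs at most a polynomial

**Proposition 3.9 (Cylinders).** *In type II there is a streaming analyser, over intersections of boundedly many elliptic cylinders, such that*
$$Z_t\subset c_t+Ct^n(K_t-K_t)\qquad\text{for some }c_t\in R_t .$$

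The orientation of the enclosure is read from an inner approximation of the reachable set. Earlier overestimates therefore cannot tilt it, and each error passes only to later cylinders in a fixed order.

**Proposition 3.10 (Ellipsoids).** *For every $G$, taking $Z_t$ to be the ellipsoid of least volume around $\mathcal C_tZ_{t-1}$, within its affine hull, gives $\mathcal L(t)\le(2n-1)^t$.*

## 4 Related work

**Wrapping and recurrent verification.** The wrapping effect is classical (Moore, 1966). Moving frames, ellipsoids and zonotopes reduce it (Lohner, 1987; Neumaier, 1993; Kühn, 1998). The closest work is Xie and Alanwar (2026), whose model of a step and whose two open questions we take up. Humphries and Midgley (2026) obtain length-independent perturbation bounds for selective state-space models, using the factor shared by decay and injection. Neither work classifies transitions or bounds all domains from below.

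**Switched systems.** Polynomial, polytopic and piecewise polynomial Lyapunov functions of bounded complexity cannot certify every stable switched linear system (Mason et al., 2006; Ahmadi and Jungers, 2016; Mason et al., 2023). Several examples there combine rotations with rank-one maps, as do those of Kozyakin (1990) and Lagarias and Wang (1995). The planar geometry of Proposition 3.7 is of the same kind. These results concern one invariant set for a fixed family of matrices, whereas an analyser chooses a new set at every step.

Agrachev and Liberzon (2001) showed that a compact Levi factor is the boundary for Lie-algebraic stability criteria. That is also our boundary between types II and III. The boundary between types I and II has no counterpart there.

**Online algorithms, and what is new.** The inequality behind Lemma 3.2 is the Steiner point estimate used for nested convex body chasing by Bubeck et al. (2020). The motion in (1) is a page-migration rule (Black and Sleator, 1989). Lemma A.2 adapts the induction over affine subspaces of Friedman and Linial (1993) and Antoniadis et al. (2016).

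We do not claim these tools, the structure theory in Lemma A.1, or Proposition 3.10, which follows directly from John's theorem. To our knowledge the following are new: the trichotomy, the reduction of enclosure to tracking, the phantom-move lower bounds, and the analyser of Proposition 3.9.

## 5 Limitations and conclusion

**Limitations.** All results are worst-case statements in real arithmetic about one layer, and we report no experiments.

- The loss compares diameters. A bounded loss need not be small in a direction in which the reachable set is thin.
- The lower bounds use unrestricted transitions and injections, or wide gate intervals. They do not apply when only the injections are uncertain. Corollary 3.8(b) says nothing about a given trained GRU under small perturbations.
- The exponents in (II) and (III) are not matched, and $C_k$ grows like $k^{O(k)}$.
- If a disconnected group of type I permutes its blocks, we prove bounded loss but not that a streaming analyser attains it.

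**Conclusion.** Whether a selective layer can be enclosed tightly at every length is decided by the Lie algebra of its transitions. For complex-diagonal layers, disks suffice once the update rule is changed. For a Jordan block or the delta rule, no domain of fixed size suffices.

## Map of the appendix

| part of Theorem 3.1 | upper bound | lower bound |
|---|---|---|
| (I) | A.1, A.2 | trivial |
| (II) | A.1, A.5 | A.3 |
| (III) | A.5 | A.4 |

## A Proofs

### A.1 The structure of transition groups

We use four standard facts (Jacobson, 1962; Knapp, 2002).

- **(F1)** If $\mathfrak r$ is the radical of a matrix Lie algebra $\mathfrak g$, then $[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices.
- **(F2)** A completely reducible matrix Lie algebra is $\mathfrak z\oplus\mathfrak s$, where $\mathfrak s$ is semisimple and the centre $\mathfrak z$ consists of matrices diagonalizable over $\mathbb C$.
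- **(F3)** If a real semisimple Lie algebra contains no $\mathfrak{sl}_2(\mathbb R)$, then every connected Lie group with that Lie algebra is compact.
- **(F4)** Every finite-dimensional real representation of $\mathfrak{sl}_2(\mathbb R)$ integrates to $SL_2(\mathbb R)$ and is a sum of symmetric powers of $\mathbb R^2$.

Call a representation $W$ of $G$ *block-conformal* if it is a direct sum of Euclidean spaces $W_j$ such that every $T\in G$ maps each $W_j$ onto some $W_{j'}$ by a similarity. A connected group cannot permute the blocks.

**Lemma A.1.** *In type I, $\mathbb R^n$ is block-conformal. In type II, $\mathbb R^n$ has a $G$-invariant flag with block-conformal successive quotients.*

*Proof.* In type I, (F1) gives $[\mathfrak g,\mathfrak r]=0$. By Levi's theorem $\mathfrak g$ then has the form in (F2). Put $W=\mathbb R^n$.

In type II, let $J$ be the Jacobson radical of the unital associative algebra generated by $\mathfrak g$. It is nilpotent and normalised by $G$, so $\mathbb R^n\supset J\mathbb R^n\supset J^2\mathbb R^n\supset\cdots$ is a finite invariant flag. Let $W$ be a successive quotient. The action of $\mathfrak g$ on $W$ is completely reducible, so its image has the form in (F2).

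In both cases $\mathfrak s$ is the image of a Levi factor of $\mathfrak g$, so it generates a compact group by (F3). Split $W$ into blocks according to the real parts of the joint eigenvalues of $\mathfrak z$. The group $G$ normalises $\mathfrak z$, so it permutes these blocks.

On each block, the identity component of $G$ acts by positive scalars times a bounded group. The stabiliser of the block is a finite extension of the identity component. After its determinants are normalised to $\pm1$, it is therefore bounded and preserves an inner product. Choose such an inner product on one block of each orbit, and transport it to the others. ∎

### A.2 Bounded loss

*Proof of Lemma 3.2.* If $K\subset K'$, then $f=h_{K'}-h_K\ge0$. Hence
$$|s(K')-s(K)|=k\,|\mathbb E[\theta f]|\le k\,\mathbb E f=r(K')-r(K),$$
which is the inclusion of the balls.

Equivariance follows from $h_{aOK+u}(\theta)=a\,h_K(O^\top\theta)+\langle u,\theta\rangle$, $\mathbb E\theta=0$ and $k\,\mathbb E[\theta\theta^\top]=I$. These identities also give $B(\{x\})=\{x\}$, so $K\subset B(K)$ by monotonicity.

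Finally, a ball of radius $\rho$ has $r=k\rho$, and $h_K(\theta)+h_K(-\theta)\le\operatorname{diam}K$. These give the two bounds on $r(K)$. ∎

*Proof of Theorem 3.1(I).* Let $\pi_j$ be the projections onto the blocks of Lemma A.1, and put $Z_t=\prod_jB(\pi_jR_t)$. Suppose that the linear part of $\phi\in\mathcal C_t$ maps $W_j$ to $W_{j'}$. Then $\pi_{j'}\circ\phi=\phi_j\circ\pi_j$ for a similarity $\phi_j:W_j\to W_{j'}$, and
$$\phi_jB(\pi_jR_{t-1})=B(\phi_j\pi_jR_{t-1})\subset B(\pi_{j'}R_t).$$
So the analyser is sound. Its loss is bounded by Lemma 3.2 and the equivalence of norms. If $G$ preserves each block, apply Theorem 3.3 to each block to obtain a streaming analyser. ∎

**The common step of Theorems 3.3 and 3.4.** Let $\phi_t^*\in\mathcal C_t$ have the largest ratio, and put $\Gamma_t=\phi_t^*\circ\dots\circ\phi_1^*$. Replace $\mathcal C_t$ by $\Gamma_t^{-1}\mathcal C_t\Gamma_{t-1}$. This is a change of coordinates by a similarity, which the analyser can store. We may thus assume that $\mathrm{id}\in\mathcal C_t$ and that all ratios are at most 1.

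Then $R_t$ increases with $t$. Put $s_t=s(R_t)$, $r_t=r(R_t)$ and $g_t=r_t-r_{t-1}$. For $\phi\in\mathcal C_t$ of ratio $a$, Lemma 3.2 gives
$$|s_t-s_{t-1}|\le g_t,\qquad |\phi(s_{t-1})-s_t|\le r_t-ar_{t-1}.$$
Therefore $|\phi(s_{t-1})-s_{t-1}|\le2g_t+(1-a)r_{t-1}$.

Let the analyser's ball have centre $c_{t-1}$ and radius $\rho_{t-1}$. Put
$$\Delta_t=\max_{\phi\in\mathcal C_t}\big(|\phi(c_{t-1})-c_{t-1}|-(1-a_\phi)\rho_{t-1}\big)\ge0,$$
where $a_\phi$ is the ratio of $\phi$. Any new ball with
$$\rho_t\ge\rho_{t-1}+\Delta_t+|c_t-c_{t-1}| \tag{2}$$
is sound. Let $\phi_t$, of ratio $a$, attain the maximum, and define
$$y_t=\phi_t(c_{t-1})-c_{t-1},\qquad \xi_t=\phi_t(s_{t-1})-s_{t-1},\qquad w_t=\frac{\Delta_t}{|y_t|},\qquad \mu_t=\frac{\Delta_t}{\Delta_t+\rho_{t-1}}.$$
Set $w_t=\mu_t=0$ if $\Delta_t=0$. Since $|y_t|=\Delta_t+(1-a)\rho_{t-1}$, we have $w_t\le1$ and $(1-a)w_t\le\mu_t$. Hence
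$$w_t|\xi_t|\le2g_t+\mu_tr_{t-1}. \tag{3}$$

*Proof of Theorem 3.4.* Rule (1) commutes with the change of coordinates. In the new coordinates it reads
$$c_t=c_{t-1}-\tfrac12w_t\,\overline{\operatorname{sgn}(\lambda-1)}\,y_t,\qquad \rho_t=\rho_{t-1}+\tfrac32\Delta_t,$$
where $\lambda$ is the multiplier of $\phi_t$. It satisfies (2).

Put $e_t=c_t-s_t$. Then $y_t=(\lambda-1)e_{t-1}+\xi_t$, so
$$c_t-s_{t-1}=\big(1-\tfrac12w_t|\lambda-1|\big)e_{t-1}-\tfrac12w_t\,\overline{\operatorname{sgn}(\lambda-1)}\,\xi_t .$$
The first coefficient is nonnegative, and $|(\lambda-1)e_{t-1}|\ge|y_t|-|\xi_t|$. With (3), this gives
$$|e_t|\le|e_{t-1}|-\tfrac12\Delta_t+w_t|\xi_t|+g_t\le|e_{t-1}|-\tfrac12\Delta_t+3g_t+\mu_tr_{t-1}.$$
The potential $\Phi_t=\rho_t+6|e_t|$ therefore satisfies
$$\Phi_t\le\Phi_{t-1}-\tfrac32\Delta_t+6\mu_tr_{t-1}+18g_t. \tag{4}$$

We show by induction that $\Phi_t\le18r_t$. This holds at $t=0$. If $\Delta_t+\rho_{t-1}\ge4r_{t-1}$, then $6\mu_tr_{t-1}\le\frac32\Delta_t$, and (4) completes the step.

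Otherwise $\rho_{t-1}\le4(1-\mu_t)r_{t-1}$. Summing the movements gives $|c_{t-1}|\le\rho_{t-1}/3$ and $|s_{t-1}|\le r_{t-1}$. Hence $\Phi_{t-1}\le3\rho_{t-1}+6r_{t-1}$, and (4) gives
$$\Phi_t\le\big(12(1-\mu_t)+6+6\mu_t\big)r_{t-1}+18g_t\le18r_t .$$
Thus $\rho_t\le18r_t$. Apply Lemma 3.2 with $k=2$. ∎

In higher dimensions a rotation can fix an axis, and the centre needs a rule with memory. For affine functions $f_t:\mathbb R^k\to\mathbb R$ with $|\nabla f_t|\le1$, define the cost of a path $x$ by
$$\operatorname{cost}_t(x)=\sum_{i\le t}\big(|f_i(x_{i-1})|+|x_i-x_{i-1}|\big).$$

**Lemma A.2 (Tracking).** *There is a rule that keeps $O(k^3)$ reals, starts at $c_0=0$, chooses $c_t$ after seeing $f_t$, and satisfies $\operatorname{cost}_t(c)\le A_k\operatorname{cost}_t(s)$ for every $t$ and every path $s$ with $s_0=0$. Here $A_k=(k+1)^{O(k)}$.*

*Proof.* We use induction on $k$, with $A_0=1$.

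*Phases.* During a phase, accumulate the $k$ affine functions $F^l=\sum_i\operatorname{sgn}(\partial_lf_i)f_i$. Close phase $j$ as soon as $\partial_lF^l\ge1$ for some $l$, and put $H_{j+1}=\{F^l=0\}$. Let $H_1$ be any hyperplane through 0.

In each phase $\sum_i|\nabla f_i|\le k+1$. Suppose that a path has cost $\sigma$ during a closed phase $j$ and ends it at $x$. Since $|\nabla F^l|\ge1$,
$$\operatorname{dist}(x,H_{j+1})\le|F^l(x)|\le\sum_i|f_i(x)|\le(k+1)\sigma. \tag{5}$$

*The rule.* Let $Q_j:H_j\to H_{j+1}$ be the rotation about their intersection through the non-obtuse angle. If they are parallel, let it be the orthogonal translation. In both cases
$$|Q_jx-x|\le2\operatorname{dist}(x,H_{j+1})\qquad(x\in H_j).$$
Choose an affine isometry $\iota_1:\mathbb R^{k-1}\to H_1$ with $\iota_1(0)=0$, and put $\iota_{j+1}=Q_j\iota_j$.

Run one copy of the rule for dimension $k-1$, never restarted. During phase $j$, feed it $f_i\circ\iota_j$, and let $\tilde c_i$ be its output. Put $c_i=\iota_j\tilde c_i$, except at a closing step, where $c_i=\iota_{j+1}\tilde c_i$. Applying (5) to the path $\iota_j\tilde c$ bounds the extra move at that step. Hence
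$$\operatorname{cost}_t(c)\le(2k+3)\operatorname{cost}_t(\tilde c).$$

*Comparison.* Let $\sigma_j$ be the cost of $s$ in phase $j$, up to time $t$, with $\sigma_0=0$. Let $d_j$ be its largest distance from $H_j$ during that phase, including its starting position. By (5), $d_j\le(k+1)\sigma_{j-1}+\sigma_j$. So $\sum_jd_j\le(k+2)\operatorname{cost}_t(s)$.

Let $\Pi_j$ be the orthogonal projection onto $H_j$. Define $\tilde s_i=\iota_j^{-1}\Pi_js_i$, again with $j+1$ in place of $j$ at a closing step. Projection does not increase movement within a phase. It adds at most $(k+1)d_j$ to the terms $|f_i|$ of phase $j$. A change of phase at a point $x$ adds the movement
$$|\Pi_{j+1}x-Q_j\Pi_jx|\le3(d_j+d_{j+1}).$$
Therefore $\operatorname{cost}_t(\tilde s)\le\big(1+(k+2)(k+7)\big)\operatorname{cost}_t(s)$.

The induction hypothesis gives the claim with $A_k=(2k+3)\big(1+(k+2)(k+7)\big)A_{k-1}$. Each level stores $O(k^2)$ reals. ∎

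*Proof of Theorem 3.3.* Feed the rule of Lemma A.2 with
$$f_t(x)=\frac{w_t}{2|y_t|}\,\langle y_t,\ \phi_t(x)-x\rangle,$$
or with $f_t=0$ if $\Delta_t=0$. Use its output as the centre, start from $\rho_0=0$, and take equality in (2).

We have $|\nabla f_t|\le1$ and $f_t(c_{t-1})=\Delta_t/2$, so $\rho_t\le2\operatorname{cost}_t(c)$. By (3), the path of Steiner points has
$$\operatorname{cost}_t(s)\le2r_t+\tfrac12\sum_{i\le t}\mu_ir_{i-1}.$$
If $r_t=0$, this forces $\rho_t=0$. Otherwise put $D_i=\Delta_1+\dots+\Delta_i$, so that $D_i\le\Delta_i+\rho_{i-1}$ and $D_t\le\rho_t$. Soundness and Lemma 3.2 give $r_{i-1}\le k\rho_{i-1}$. Hence, omitting terms with $\Delta_i=0$,
$$\sum_{i\le t}\mu_ir_{i-1}\le\sum_{i\le t}\Delta_i\min\Big\{k,\frac{r_t}{D_i}\Big\}\le\int_0^{\rho_t}\min\Big\{k,\frac{r_t}{x}\Big\}dx\le r_t\Big(1+\log^+\frac{k\rho_t}{r_t}\Big).$$
The ratio $X=\rho_t/r_t$ thus satisfies $X\le A_k(5+\log^+(kX))$, which bounds it in terms of $k$. Lemma 3.2 converts this into a bound on the loss. ∎

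### A.3 The polynomial lower bound

*Proof of Lemma 3.5.* Let $p_k$ be the point in the statement, and let $Z^S$ be the set $Z_{t+M}$ obtained with the choice $S$. The set $Z_t$ does not depend on $S$. By soundness, $p_j\in Z^S$ for every $j\in S$.

If the conclusion failed, then $\{j:p_j\in Z^S\}=S$ for every $S$. The points $p_1,\dots,p_M$ would be distinct and shattered by $\mathcal D$. This contradicts $M=N+1$. ∎

*Proof of Proposition 3.6.*

*The shear.* Choose $X\in\mathfrak g$, $\mu\in\mathbb C$ and independent vectors $f_1,f_2\in\mathbb C^n$ with $Xf_1=\mu f_1$ and $Xf_2=\mu f_2+f_1$. Take the vectors real if $\mu$ is real. If $\mu$ is not real, taking real parts is injective on their complex span.

Put $e_i=\operatorname{Re}f_i$, and write $x=x_1e_1+x_2e_2$ on the plane that these span. For real $b$ let $v_b(x)=x_1+bx_2$. The matrix $T_b=e^{-b\operatorname{Re}\mu}e^{bX}$ lies in $G$, and
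$$T_bx=\operatorname{Re}\big(e^{ib\operatorname{Im}\mu}(v_b(x)f_1+x_2f_2)\big).$$
So there is $C$, independent of $b$, such that on this plane
$$C^{-1}|v_b(x)|\le|T_bx|\le C\big(|v_b(x)|+|x_2|\big). \tag{6}$$

*The invariant.* Fix $L\ge1$ and put $q=2L$. We play rounds of $M$ steps. Between rounds we maintain numbers $b$, $\omega>0$, $Y\ge1$ and a phantom $\hat x\in Z_t$ in the plane, such that
$$0\in R_t\subset\{x_1e_1+x_2e_2:\ 0\le x_2\le\omega,\ 0\le v_b(x)\le Y\},\qquad \hat x_2\ge0,\quad v_b(\hat x)\ge0 .$$
Start with $b=0$, $Y=1$, $\hat x=0$ and $\omega=(2q^M)^{-q^{2M}}$. Continue while $v_b(\hat x)\le L$.

*One round.* For $j=1,\dots,M$ put
$$\epsilon_j=q^{2(j-M)},\qquad \phi_j(x)=\Big(1-\frac{\epsilon_j}{q}\Big)x+q^j\omega\,(e_2-be_1).$$
Apply Lemma 3.5 with $\psi_j=\mathrm{id}$ and $\mathcal O_j=\{\mathrm{id},\phi_j\}$. It gives $S$ and $k\notin S$ with $\hat x'=\phi_k(\hat x)\in Z_{t+M}$.

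Put $b'=b+\epsilon_k/(q^k\omega)$. Then $v_{b'}(x)=v_b(x)+\epsilon_kx_2/(q^k\omega)$, and
$$v_{b'}(\phi_jx)=\Big(1-\frac{\epsilon_j}{q}\Big)v_{b'}(x)+q^{j-k}\epsilon_k. \tag{7}$$
For the phantom, $\hat x_2\ge0$ and $v_b(\hat x)\le L=q/2$ give
$$v_{b'}(\hat x')\ge v_b(\hat x)+\epsilon_k/2 .$$

On the true reachable set, $v_{b'}\le Y+q^{-k}\epsilon_k$ at the start of the round. By (7), an option $j<k$ raises this bound by at most $q^{j-k}\epsilon_k$. For an option $j>k$ we have
$$q^{j-k}\epsilon_k=q^{k-j}\epsilon_j\le\epsilon_j/q,$$
so it preserves every upper bound that is at least 1. Option $k$ is not offered.

All the nonnegativity conditions are preserved, and $0$ remains reachable. The invariant therefore holds after the round with
$$Y'=Y+\frac{\epsilon_k}{q-1},\qquad \omega'=2q^M\omega .$$

*The end.* Before the last round the phantom is at most $L$, so the values $\epsilon_k$ of the earlier rounds sum to at most $2L=q$. Including the last round, they sum to at most $q+1$. Each is at least $q^{2-2M}$, so there are at most $(q+1)q^{2M-2}\le q^{2M}$ rounds. At the end,
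$$v_b(\hat x)>L,\qquad Y\le1+\frac{q+1}{q-1}\le4,\qquad \omega\le1 .$$

Now apply the single map $T_b$. By (6), the reachable set has diameter at most $10C$. The enclosure contains $0$ and $T_b\hat x$, so its diameter is at least $L/C$. The number of steps is at most $Mq^{2M}+1\le(4L)^{2M}$.

For $t\ge4^{2M}$, take $L=t^{1/(2M)}/4$. For smaller $t$, use $\mathcal L(t)\ge1$. ∎

### A.4 The exponential lower bound

*Proof of Proposition 3.7.*

*A planar game.* We first allow singular maps of $\mathbb R^2$. Let $\Pi_\alpha$ be the orthogonal projection onto the line at angle $\alpha$, and put $\theta=\pi/(4M)$. The first step creates $R_1=\{0,e\}$ for a unit vector $e$, and we take $\hat x=e$.

Suppose that $R_t$ and $\hat x$ lie on the line at angle $\alpha$. Apply Lemma 3.5 with the identity as every default and with the options
$$\Pi_{\alpha+j\theta},\qquad j=M,M-1,\dots,1,$$
presented in this order. It gives $S$ and $k\notin S$. Close the round with the single map $\Pi_{\alpha+2k\theta}$. The length of the phantom is multiplied by $\cos^2k\theta$.

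A true trajectory takes options $j_1>\dots>j_r$ from $S$. Put $j=j_r$, or $j_1=j=0$ if it takes none. Then $j\ne k$. The length of the trajectory is multiplied by at most
$$\cos(j_1\theta)\cos((2k-j)\theta)\le\cos(j\theta)\cos((2k-j)\theta)=\cos^2k\theta-\sin^2((k-j)\theta).$$
All these cosines are nonnegative, and $\theta\le|k-j|\theta\le\pi/4$. So the last expression is at most $\cos^2k\theta\,\cos^2\theta$.

After $m$ rounds, $\hat x\ne0$ and, since $\cos^2\theta\le e^{-\theta^2}$,
$$|\hat x|\ge e^{m\theta^2}\max_{x\in R}|x|, \tag{8}$$
where $R$ is the current reachable set. Within $t$ steps we can play $m=\lfloor(t-1)/(M+1)\rfloor\ge t/(2M)-1$ rounds. Also $1/(2M^2)\le\theta^2\le1$, so
$$m\theta^2\ge\frac{t}{4M^3}-1 .$$

*Invertible maps.* Fix $m$, and replace each projection $\Pi$ by $\Pi+\eta(I-\Pi)$ with $\eta>0$. Lemma 3.5 applies for every $\eta$. The outcome of the game is one of finitely many sequences of pairs $(S,k)$.

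For each such sequence, the phantom and the finitely many reachable points depend continuously on $\eta$. At $\eta=0$ they satisfy (8) with $\hat x\ne0$. Hence for one sufficiently small $\eta$, inequality (8) holds up to a factor 2 for every outcome.

*Lifting to $G$.* By (F4) there is a representation $\pi:SL_2(\mathbb R)\to G$ with an invariant subspace $\operatorname{Sym}^d\mathbb R^2\subset\mathbb R^n$, $d\ge1$. For a $2\times2$ matrix $A$ with $\det A>0$, the matrix
$$(\det A)^{d/2}\,\pi\big(A/\sqrt{\det A}\big)\in G$$
maps $x^{\otimes d}$ to $(Ax)^{\otimes d}$.

Play the game in $\mathbb R^n$ with these matrices, starting from $\mathcal C_1=\{\mathrm{id},\ x\mapsto x+e^{\otimes d}\}$. All reachable points and all phantoms have the form $x^{\otimes d}$, and $|x^{\otimes d}|$ is comparable to $|x|^d$ with constants depending only on $G$. Since $0$ is always reachable, the loss is at least $c\,e^{dm\theta^2}\ge c\,e^{m\theta^2}$. ∎

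*Proof of Corollary 3.8.* (a) The first step has $v_1=1$ and $\beta_1\in[0,1]$. Afterwards $v_t=0$. Take all keys in one plane.

On that plane, $\beta_t=0$ gives the identity, and $\beta_t=1$ gives any chosen projection $\Pi_\alpha$. Allowing all of $[0,1]$ only adds points in the convex hull of the reachable set of the planar game. So (8) applies directly.

(b) Use the GRU
$$h'=(\mathbf 1-z)\odot h+z\odot\tanh\big(U(r\odot h)+b\big),\qquad U=\begin{pmatrix}0&0&1&1\\0&0&1&1\\1&0&0&0\\0&1&0&0\end{pmatrix}.$$
For an input $x\in\mathbb R^7$ and the logistic function $\sigma$, put
$$z_1=z_2=\sigma(x_1),\quad z_3=z_4=\sigma(x_2),\quad r_i=\sigma(x_{2+i}),\quad b=(x_7,x_7,0,0).$$

First allow gate values in $[0,1]$ and replace $\tanh$ by the identity. One step with $z=\mathbf 1$ and $x_7\in[0,1]$ creates the states $(y,y,0,0)$, $y\in[0,1]$. The phantom has $y=1$. From now on $x_7=0$.

Put $\theta=\pi/(2M)$ and $q_j=(\cos j\theta,\sin j\theta)$. Step $j$ of a round has $r=(q_j,0,0)$ and $z=(0,0,\zeta,\zeta)$. Its default is $\zeta=0$, its option is $\zeta=1$, and $\mathcal O_j$ allows $\zeta\in[0,1]$. It maps $(h_3,h_4)$ to $(1-\zeta)(h_3,h_4)+\zeta yq_j$.

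After Lemma 3.5, the phantom has $(h_3,h_4)=yq_k$. A true trajectory has $(h_3,h_4)$ in the convex hull of $0$ and the points $yq_j$ with $j\ne k$.

Close the round with $z=\mathbf 1$ and $r=(0,0,q_k)$. This gives the state $(y',y',0,0)$ with $y'=\langle q_k,(h_3,h_4)\rangle$. The phantom keeps its value, while every true trajectory has $0\le y'\le y\cos\theta$. The ratio thus grows by a factor at least $e^{\theta^2/2}\ge e^{1/M^2}$ per round.

For the actual cell, truncate the infinite gate logits to $\pm1/\eta$ and take $x_7\in[0,\eta]$ in the first step. In the coordinate $h/\eta$, the maps converge as $\eta\to0$ to the ones above, uniformly on bounded sets and over the input intervals. Lemma 3.5 does not require the defaults to be the identity, so it applies for each $\eta$. For a fixed number of rounds there are again finitely many outcomes, and the same continuity argument finishes the proof. ∎

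### A.5 The remaining upper bounds

We use John's theorem (John, 1948) in two forms, each within the relevant affine hull. A centrally symmetric compact convex set $P\subset\mathbb R^n$ contains a centred ellipsoid $E$ with $P\subset\sqrt n\,E$. The ellipsoid of least volume around a compact convex set $Y$ lies in $y_0+n(Y-y_0)$, where its centre $y_0$ belongs to $Y$.

*Proof of Proposition 3.9.*

*Flags.* Refine the flag of Lemma A.1 by ordering the blocks of each quotient in all possible ways. This gives a finite set $\mathfrak F$ of flags $\mathbb R^n=V_1\supset V_2\supset\cdots\supset0$. Each carries Euclidean norms $|\cdot|_j$ on the quotients $V_j/V_{j+1}$. Every $T\in G$ permutes $\mathfrak F$ and induces similarities between corresponding quotients.

*Seminorms.* Fix a flag. Order the pairs $p=(j,i)$, with $1\le i\le\dim V_j/V_{j+1}$, lexicographically, and number them $1,\dots,n$. For a centred, possibly degenerate ellipsoid $E$, let $\sigma_p(E)$ be the $i$-th largest semi-axis of the image of $E\cap V_j$ in $V_j/V_{j+1}$.

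Give $\operatorname{span}E$ the inner product whose unit ball is $E$. Take the orthogonal complement of $V_{j+1}\cap\operatorname{span}E$ in $V_j\cap\operatorname{span}E$, and a singular value decomposition of its map to the quotient. This gives vectors $b_p\in V_j$ with the following properties:

- the nonzero $b_p$ form an orthonormal basis of $\operatorname{span}E$;
- for fixed $j$, their images in $V_j/V_{j+1}$ are orthogonal, with lengths $\sigma_p(E)$;
- $b_p=0$ exactly when $\sigma_p(E)=0$.

Write $x\in\operatorname{span}E$ as $\sum_qx_qb_q$, with $x_q=0$ when $b_q=0$. Put
$$x^{\ge p}=\sum_{q\ge p}x_qb_q\in V_j,\qquad \nu_p(x)=|x^{\ge p}|_j .$$
Then $\nu_p$ is a seminorm on $\operatorname{span}E$, and
$$\sigma_p(E)|x_p|\le\nu_p(x),\qquad \nu_p(x)\le\sigma_p(E)\ \text{ if }x\in E,\qquad \nu_p(x)\le|x|_j\ \text{ if }x\in V_j. \tag{9}$$

For a centrally symmetric compact convex $P$, let $\sigma_p(P)$ be the maximum of $\sigma_p(E)$ over centred ellipsoids $E\subset P$. The maximum is attained, since we may restrict to $E\subset P\cap V_j$, where $\sigma_p$ is continuous. Semi-axes are monotone under inclusion. So $E\subset P\subset\sqrt n\,E$ implies
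$$\sigma_p(E)\le\sigma_p(P)\le\sqrt n\,\sigma_p(E).$$

*The analyser.* It keeps a point $c_t$, a convex hull $P_t$ of boundedly many ellipsoids, and an ellipsoid $E_t$ with $E_t\subset P_t\subset\sqrt n\,E_t$. Initially $c_0=0$ and $P_0=E_0=\{0\}$.

At step $t$, put $c_t=\phi^*(c_{t-1})$ for any $\phi^*\in\mathcal C_t$. Write $T_\phi$ for the linear part of $\phi$, and let
$$\tilde P=\operatorname{conv}\bigcup_{\phi\in\mathcal C_t}\Big(T_\phi P_{t-1}\cup\{\pm(\phi(c_{t-1})-c_t)\}\Big).$$
Let $E_t$ be the John ellipsoid of $\tilde P$. Let $P_t$ be the convex hull of $E_t$ and of one ellipsoid attaining $\sigma_p(\tilde P)$ for each flag and each $p$. Then
$$E_t\subset P_t\subset\tilde P\subset\sqrt n\,E_t,\qquad \sigma_p(P_t)=\sigma_p(\tilde P).$$
By induction, $c_t\in R_t$ and $P_t\subset K_t-K_t$.

Define numbers $\Lambda_p(t)$ by $\Lambda_p(0)=0$ and
$$\Lambda_p(t)=\Lambda_p(t-1)+\sqrt n+n\sum_{q<p}\Lambda_q(t-1).$$
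Induction on $p$ gives $\Lambda_p(t)=O(t^p)$. With the seminorms of $E_t$, the enclosure is
$$Z_t=c_t+\big\{x\in\operatorname{span}E_t:\ \nu_p(x)\le\Lambda_p(t)\,\sigma_p(P_t)\text{ for every flag and every }p\big\}.$$
These sets belong to one semialgebraic family.

*Tightness.* If $c_t+x\in Z_t$, then the first inequality in (9) gives, for every flag,
$$|x_q|\le\sqrt n\,\Lambda_q(t). \tag{10}$$
Each $b_q$ lies in $E_t\subset K_t-K_t$. Hence $Z_t\subset c_t+O(t^n)(K_t-K_t)$.

*Soundness.* Let $c_{t-1}+x\in Z_{t-1}$, and let $\phi\in\mathcal C_t$ have linear part $T$. Fix a flag $\mathcal F'$ and an index $p=(j,i)$. Primes refer to $\mathcal F'$ at time $t$, and unprimed quantities refer to the flag $T^{-1}\mathcal F'$ at time $t-1$. Write
$$\phi(c_{t-1}+x)-c_t=Tx^{\ge p}+\sum_{q<p}x_q\,Tb_q+\big(\phi(c_{t-1})-c_t\big).$$
All terms lie in $\operatorname{span}E_t$.

The first term lies in $V_j'$. If $a$ is the ratio of $T$ on the $j$-th quotient, then (9) gives
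$$\nu_p'(Tx^{\ge p})\le a\,\nu_p(x)\le\Lambda_p(t-1)\,a\,\sigma_p(P_{t-1})=\Lambda_p(t-1)\,\sigma_p'(TP_{t-1})\le\Lambda_p(t-1)\,\sigma_p'(P_t).$$
The vectors $Tb_q$ and $\phi(c_{t-1})-c_t$ lie in $\tilde P\subset\sqrt n\,E_t$. By (9), each has $\nu_p'\le\sqrt n\,\sigma_p'(P_t)$.

Adding these bounds and using (10) at time $t-1$, we obtain
$$\nu'_p\big(\phi(c_{t-1}+x)-c_t\big)\le\Lambda_p(t)\,\sigma_p'(P_t).$$
Thus $\mathcal C_tZ_{t-1}\subset Z_t$. ∎

*Proof of Proposition 3.10.* Suppose that $Z_{t-1}\subset K_{t-1}+\ell\,(K_{t-1}-K_{t-1})$, which holds with $\ell=0$ for $Z_0=\{0\}$. Then $Y=\operatorname{conv}(\mathcal C_tZ_{t-1})$ lies in $K_t+\ell\,(K_t-K_t)$. John's theorem gives
$$Z_t\subset Y+(n-1)(Y-Y)\subset K_t+\ell'(K_t-K_t),\qquad \ell'=\ell+(n-1)(1+2\ell).$$
So $1+2\ell'=(2n-1)(1+2\ell)$. Since $\operatorname{diam}Z_t\le(1+2\ell')\operatorname{diam}R_t$, the claim follows. ∎

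*Proof of Theorem 3.1.* Part (I) was proved in A.2. Part (II) is Propositions 3.6 and 3.9, and part (III) is Propositions 3.7 and 3.10, with $M=N+1$. ∎
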